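\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf A CONTRACTION PRINCIPLE FOR POLYNOMIAL MARTINGALES}\\[2mm]
{\bf IN SPACES OF FINITE COTYPE}\\[5mm]
{\bf Abstract.}
\end{center}

Let $Q$ be a homogeneous polynomial of degree $d$, without diagonal terms, in real martingale differences whose {\it unconditional} $L_{dp}$ norms are at most one. We prove that, for each array of coefficients in a Banach space of cotype $q<p$, the $L_p$ norm of $Q$ is at most a constant times that of the decoupled Rademacher chaos with the same coefficients. The constant depends only on $d$, the cotype constant and a lower bound $\kappa>1$ for $p/q$. For real coefficients it depends only on $d$, and all $p\ge2$ are allowed. Cotype $p$ is necessary, and the exponent $dp$ cannot be lowered.

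This extends the Maurey--Pisier comparison theorem to martingale differences and to every degree, with no UMD or decoupling hypothesis. In spaces of finite cotype we deduce the worst tail of $Q$, up to constants, when the marginal tails have a majorant with regularly growing moments. We also find the critical number of moments for the convergence of multiple martingale series.

\section{Introduction. Notation. The problem. Announcement of results.}

Fix a probability space with a filtration $(\mathcal F_i)$. For $m=1,\dots,d$ let $\xi(i,m)$, $1\le i\le n$, be real martingale differences: $\xi(i,m)$ is integrable and $\mathcal F_i$-measurable, and $\E(\xi(i,m)\mid\mathcal F_{i-1})=0$. The $d$ sequences may depend on one another in any way, and may coincide.

Let $I(d,n)$ be the set of tuples $\vec i=(i_1,\dots,i_d)$ of pairwise distinct elements of $\{1,\dots,n\}$. Let $b(\vec i)$ be non-random vectors in a real Banach space $\X\neq\{0\}$. The sum
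\begin{equation}
Q(b,\xi)=Q_n(b,\xi)=\sum_{\vec i\in I(d,n)}b(\vec i)\prod_{m=1}^d\xi(i_m,m)
\end{equation}
is a {\it polynomial martingale}. With independent symmetric signs $\eps(i,m)$ in place of $\xi(i,m)$ it becomes the decoupled Rademacher chaos $Q(b,\eps)$. We write $|\eta|_p=(\E\|\eta\|^p)^{1/p}$ and, as in \cite{OS},
\[
\mu_m(p)=\sup_i|\xi(i,m)|_p,\qquad V_d(p)=\prod_{m=1}^d\mu_m(dp),\qquad W_d(p)=\prod_{m=1}^d\mu_m(p).
\]
The norms on the right side of an estimate are always assumed finite.

For $2\le q<\infty$, the cotype constant $c_q(\X)\in[1,\infty]$ is the least $c$ such that
\[
\Big(\sum_l\|x_l\|^q\Big)^{1/q}\le c\,\Big|\sum_l\eps_lx_l\Big|_q
\]
for all finite families in $\X$. It does not increase with $q$, and $c_2(\R)=1$. Put $q(\X)=\inf\{q:c_q(\X)<\infty\}$.

Ostrovsky \cite{O} and Ostrovsky and Sirota \cite{OS} asked how large $Q$ can be when only the unconditional moments or tails of the differences are known. For real coefficients carried by increasing tuples, \cite{OS} gives
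\begin{equation}\label{old}
|Q(b,\xi)|_p\le C(d)\,(p/\ln p)^d\,V_d(p)\,\|b\|_2,\qquad \|b\|_2^2=\sum b(\vec i)^2,
\end{equation}
and the same bound with $W_d(p)$ for independent variables. The factor $(p/\ln p)^d$ is presented there as optimal, but the correct order is $p^{d/2}$. This follows by induction on $d$ from Rio's inequality $|\sum D_k|_p^2\le(p-1)\sum|D_k|_p^2$ for martingale differences \cite{Rio}, and we do not regard it as new. Even with the correct power, \eqref{old} describes only the worst real array $b$.

\medskip
{\bf Our problem is to find the largest value of $|Q(b,\xi)|_p$ for each individual array $b$, real or vector-valued.}

\medskip
{\it We show that, up to a constant, it is attained by independent signs:}
\begin{equation}\label{goal}
|Q(b,\xi)|_p\le C\,V_d(p)\,|Q(b,\eps)|_p .
\end{equation}
{\it For every $d$, this holds with $C$ independent of $n,b,\xi$ if $p>q(\X)$, and fails if $p<q(\X)$. For $\X=\R$ it holds for all $p\ge2$, with $C$ depending only on $d$.}

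\medskip
Thus \eqref{goal} holds for some finite $p$ exactly when $\X$ has finite cotype. The closest earlier results known to us are the following.

\begin{itemize}
\item For {\it bounded} martingale differences, comparison with signs is a classical convexity argument, valid in any Banach space. See \cite{KW}, \cite[Lemma 10]{Pis}, and \cite{Kar} for chaos in bounded multiplicative systems.
\item For $d=1$ and {\it independent}, identically distributed symmetric variables, comparison under a cotype assumption is due to Maurey and Pisier \cite{MP}. Hyt\"onen and Veraar \cite[Lemma 3.1]{HV} treat $\xi_k=v_k\eps_k$ with arbitrary $(v_k)$ {\it independent of the signs}.
\item If $\X$ satisfies the decoupling inequality for tangent sequences, as UMD spaces do (see \cite{CV,CG}), the case $d=1$ of \eqref{goal} reduces to \cite{HV}, at the price of the decoupling constant. For $d=1$ and $\X=\R$, a constant independent of $p$ follows from \cite{Rio} and the estimates for Rademacher sums in \cite{Hit}.
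\item Moment estimates for individual arrays of higher degree are known for independent variables; see \cite{Lat} and the recent paper \cite{Mel}.
\end{itemize}

Our proof has two parts. The first shows that a predictable multiplier which is rarely non-zero contributes little. We run it on many noisy copies of the signs. Hypercontractivity makes the resulting multipliers almost disjoint, so cotype applies to them. This gives an estimate that needs more than $dp$ moments. For real coefficients, Burkholder's inequality and interpolation would also give such an estimate. The second part reaches the exact exponent $dp$ by a good-$\lambda$ argument for a family of value functions.

\section{Main result: comparison of moments for polynomial martingales.}

We begin with a model on the discrete cube. Let $\{1,\dots,n\}$ be split into {\it blocks} $J_1,\dots,J_d$, which may interlace. A {\it block form} is a polynomial
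\[
F(x)=\sum_{i_1\in J_1,\dots,i_d\in J_d}b(\vec i)\,x_{i_1}\cdots x_{i_d},\qquad x\in\R^n,\quad b(\vec i)\in\X .
\]
Let $\eps=(\eps_1,\dots,\eps_n)$ be independent symmetric signs. A {\it multiplier} is a real sequence
\[
v_k=f_k(U,\eps_1,\dots,\eps_{k-1}),\qquad 1\le k\le n,
\]
where the $f_k$ are measurable and $U$ is a random element independent of $\eps$. It is {\it pure} if it does not involve $U$. We write $v\eps=(v_k\eps_k)_k$.

\medskip
{\bf Theorem 2.1.} {\it Let $\kappa>1$, $q\ge2$, $c_q(\X)<\infty$ and $p\ge\kappa q$. Then for all $n$, $b$ and $\xi$}
\begin{equation}\label{main}
|Q(b,\xi)|_p\le C(d,\kappa)\,c_q(\X)\,V_d(p)\,|Q(b,\eps)|_p .
\end{equation}
{\it If $\X=\R$, then for every $b$ and every $p\ge2$}
\begin{equation}\label{mainR}
|Q(b,\eps)|_p\le\sup_{\xi:\,V_d(p)\le1}|Q(b,\xi)|_p\le C(d)\,|Q(b,\eps)|_p .
\end{equation}

The theorem will follow from a weighted inequality in the model.

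\medskip
{\bf Proposition 2.2.} {\it Let $s\ge2$, $c=c_s(\X)<\infty$, $\kappa>1$ and $r=\kappa ds$. For every block form $F$ there are non-random weights $w_k>0$ with $\sum w_k=2$ and the following property. For a multiplier $v$ put
\[
A_m(v)=\Big(\sum_{k\in J_m}w_k|v_k|^r\Big)^{1/r},\qquad A(v)=\max_mA_m(v).
\]
Then, for every multiplier $v$ and every $p\ge2$,}
\begin{equation}\label{weighted}
|F(v\eps)|_p\le C(d,\kappa)\,4^{d^2p/s}\,c\,|F(\eps)|_s\,|A(v)|_{dp}^d .
\end{equation}

{\bf Proof.}

\medskip
{\bf 0. Normalization.} We may assume $|F(\eps)|_s=1$. Let $F_k$ be the sum of the monomials of $F$ that contain $x_k$. For a multiplier $u$ put
\[
T_mu=\sum_{k\in J_m}u_kF_k(\eps).
\]
This is linear in $u$. It equals $F(v\eps)$ for the multiplier $v$ that is $u$ on $J_m$ and $1$ elsewhere. For $0<\delta\le1$, let $\varphi(\delta)$ be the supremum of $|T_mu|_s$ over all $m$ and all $\{0,1\}$-valued multipliers with $\E u_k\le\delta$ for $k\in J_m$.

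\medskip
{\bf 1. Bounded multipliers.} Suppose $|v_k|\le1$ for all $k$. We claim that
\begin{equation}\label{bdd}
|F(v\eps)|_s\le1 .
\end{equation}
If in addition, for some $m$, we have $\PP(v_k\ne0)\le\delta$ for all $k\in J_m$, then
\begin{equation}\label{rare}
|F(v\eps)|_s\le\varphi(\delta).
\end{equation}

Take independent variables $\omega_k$, uniform on $[-1,1]$ and independent of $(U,\eps)$. Put $\eps_k'=\eps_k$ if $\omega_k\le v_k$, and $\eps'_k=-\eps_k$ otherwise. For fixed $(U,\omega)$ the map $\eps\mapsto\eps'$ is a triangular bijection of the cube. Hence $\eps'$ is a sequence of independent symmetric signs, independent of $(U,\omega)$, and $v_k$ is a function of $(U,\omega,\eps'_1,\dots,\eps'_{k-1})$.

Given $(U,\eps)$, the $\eps_k'$ are independent with means $v_k\eps_k$. So both
\[
F(\eps')\qquad\text{and}\qquad\sum_{k\in J_m}\one_{\{v_k\ne0\}}F_k(\eps')
\]
have conditional expectation $F(v\eps)$. Jensen's inequality gives \eqref{bdd} and \eqref{rare}. In particular $\varphi\le1$.

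\medskip
{\bf 2. Rare multipliers.} Put $\alpha=\kappa^{-1/2}<1$. We prove that
\begin{equation}\label{core}
H:=\sup_{0<\delta\le1}\delta^{-\alpha/s}\varphi(\delta)\le C(d,\kappa)\,c .
\end{equation}
The trivial bound $\varphi(\delta)\le\delta^{1/s}\sum\|b(\vec i)\|$ shows that $H<\infty$. Fix $\theta=\theta(\kappa)\in(0,1)$ so small that
\[
\beta:=\frac2{1+\theta^2}-\alpha>1 .
\]

Let $m$ and $u_k=f_k(U,\eps_1,\dots,\eps_{k-1})$ be as in the definition of $\varphi(\delta)$. Write $T=T_m$ and $N=\lceil\delta^{-\alpha}\rceil$. For $l=1,\dots,N$ take copies $U^l$ of $U$ and signs $\nu_k^l$ with mean $\theta$, all independent of each other and of $\eps$. Define
\[
\eps_k^l=\nu_k^l\eps_k,\qquad u_k^l=f_k(U^l,\eps_1^l,\dots,\eps^l_{k-1}),\qquad
\tilde u_k^l=u_k^l\prod_{j\ne l}(1-u_k^j).
\]
Both $u^l$ and $\tilde u^l$ are multipliers with respect to the original signs $\eps$. We make three observations.

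{\it (a) A noisy copy keeps a fixed part of the norm.} We have $\eps=\nu^1\eps^1$, and $\nu^1$ is independent of $(U^1,\eps^1)$. Each monomial of $F_k$ has $d$ distinct factors, so
\[
\E(Tu^1\mid U^1,\eps^1)=\theta^d\sum_{k\in J_m}u_k^1F_k(\eps^1).
\]
The last sum has the law of $Tu$. Hence $\theta^d|Tu|_s\le|Tu^1|_s$.

{\it (b) The disjoint parts are small.} For each $k$, at most one of the $\tilde u_k^l$ is non-zero. So every sum $\sum_l\pm\tilde u^l$ is a multiplier bounded by one. Apply the cotype inequality to the vectors $T\tilde u^l$ at each sample point, integrate, and use \eqref{bdd}. This gives $\sum_l|T\tilde u^l|_s^s\le c^s$. By symmetry,
\[
|T\tilde u^1|_s\le cN^{-1/s}\le c\,\delta^{\alpha/s}.
\]

{\it (c) The overlaps are much rarer than $u$.} Let $k\in J_m$ and $g_k(\eps)=\E(u_k\mid\eps)\in[0,1]$. Let $S_\theta g(\eps)=\E(g(\nu^1\eps)\mid\eps)$ be the noise operator. Given $\eps$, the variables $u_k^l$ are independent with mean $S_\theta g_k(\eps)$. Bonami's inequality $|S_\theta g|_2\le|g|_{1+\theta^2}$ \cite{Bon} yields
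\[
\E(u_k^1-\tilde u_k^1)\le\sum_{l\ne1}\E u_k^1u_k^l=(N-1)|S_\theta g_k|_2^2\le\delta^{-\alpha}\delta^{2/(1+\theta^2)}=\delta^\beta .
\]
Since $u^1-\tilde u^1$ is a $\{0,1\}$-valued multiplier, $|T(u^1-\tilde u^1)|_s\le\varphi(\delta^\beta)$.

Together these give
\begin{equation}\label{rec}
\theta^d\varphi(\delta)\le c\,\delta^{\alpha/s}+\varphi(\delta^\beta).
\end{equation}
If $\delta^{(\beta-1)\alpha/s}\le\theta^d/2$, then \eqref{rec} implies $\delta^{-\alpha/s}\varphi(\delta)\le c\theta^{-d}+H/2$. Otherwise $\varphi\le1$ implies $\delta^{-\alpha/s}\varphi(\delta)\le(2\theta^{-d})^{1/(\beta-1)}$. As $H$ is finite,
\[
H\le\max\big\{2c\theta^{-d},\ (2\theta^{-d})^{1/(\beta-1)}\big\},
\]
which proves \eqref{core}.

\medskip
{\bf 3. Multipliers bounded in $L_r$.} Suppose $\E|v_k|^r\le1$ for all $k$. Put $v^j_k=v_k\one_{\{|v_k|\le2^j\}}$ for $j\ge0$.

Let $j\ge1$. Changing one block at a time, we write $F(v^j\eps)-F(v^{j-1}\eps)$ as a sum of $d$ terms. In each term the multiplier is bounded by $2^j$, and on one block it equals $v^j-v^{j-1}$. Each coordinate in that block is non-zero with probability at most $2^{-(j-1)r}$. Since $\alpha r/s=d\sqrt\kappa$, Steps 1 and 2 and Fatou's lemma give
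\begin{equation}\label{D}
|F(v\eps)|_s\le D:=1+dH\sum_{j\ge1}2^{jd}\,2^{-(j-1)d\sqrt\kappa}\le C(d,\kappa)\,c .
\end{equation}

\medskip
{\bf 4. Choice of the weights.} We use a separation argument, as in the factorization theorems of Pietsch and Maurey. Let $\mathcal C\subset\R^n$ consist of the vectors $(\E|v_k|^r)_k$, where $v$ is a bounded multiplier with $|F(v\eps)|_s>D$. This set is convex, because a coin included in $U$ can choose between two multipliers. By Step 3 it does not meet the open convex set $\{a:\ a_k<1\text{ for all }k\}$.

Hence there are $w_k\ge0$ with $\sum w_k=1$ and $\sum w_ka_k\ge1$ on $\mathcal C$. (If $\mathcal C$ is empty, any such weights will do.) For bounded $v$ this means that
\[
\sum_kw_k\E|v_k|^r<1\quad\Longrightarrow\quad|F(v\eps)|_s\le D .
\]
The implication survives if we add $1/n$ to each $w_k$. These are our weights.

Call a pure multiplier {\it admissible} if $A(v)\le1$ on the whole cube. Then $\sum w_k|v_k/2|^r\le d2^{-r}<1$, so $|F(v\eps)|_s\le2^dD$. From now on we replace $F$ by $F/(2^dD)$, so that
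\begin{equation}\label{adm}
|F(v\eps)|_s\le1\quad\text{for all admissible }v .
\end{equation}

\medskip
{\bf 5. Value functions.} For $K\subset\{1,\dots,d\}$, let $x_K$ be the vector equal to $x$ on the blocks $J_m$, $m\in K$, and to zero elsewhere. For $0\le t\le n$, let $\mathcal A_t$ be the set of admissible multipliers that vanish for $k\le t$ and do not depend on $\eps_1,\dots,\eps_t$. This is a compact subset of a finite-dimensional space. For $x$ supported in $\{1,\dots,t\}$ put
\[
\Phi_{K,t}(x)=\max_{v\in\mathcal A_t}\big|F\big(x_K+(v\eps)_{K^c}\big)\big|_s .
\]
This function depends only on $x_K$ and is a seminorm in each block of $x_K$. For fixed $x$ it does not increase with $t$. Moreover $\Phi_{\emptyset,t}\le1$ by \eqref{adm}, and $\Phi_{\{1,\dots,d\},t}(x)=\|F(x)\|$.

Let $K\cap L=\emptyset$ and $v\in\mathcal A_t$. Let $\sigma\in[t,n]$ be a stopping time for $\eps_{t+1},\dots,\eps_n$, and put $y_k=v_k\eps_k\one_{\{k\le\sigma\}}$. Then
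\begin{equation}\label{dpp}
\big|\Phi_{K\cup L,\sigma}(x_K+y_L)\big|_s\le\Phi_{K,t}(x).
\end{equation}

To see this, define a multiplier $v'$ as follows. On the blocks of $K$ it is zero. On the blocks of $L$ it is $v_k\one_{\{k\le\sigma\}}$. On the other blocks it is zero up to time $\sigma$, and afterwards it follows a maximizer for $\Phi_{K\cup L,\sigma}(x_K+y_L)$. Admissibility is a separate condition on each block, so $v'\in\mathcal A_t$. Conditioning at time $\sigma$ shows that the left side of \eqref{dpp} equals $|F(x_K+(v'\eps)_{K^c})|_s$. This proves \eqref{dpp}.

\medskip
{\bf 6. A good-$\lambda$ inequality.} We follow Burkholder's scheme \cite{B1}, applied to all the value functions at once. For a pure multiplier $v$ put $x^t=(v_k\eps_k\one_{\{k\le t\}})_k$ and
\[
Y_K(t)=\Phi_{K,t}(x^t),\qquad Z_t=\max_{K\ne\emptyset}Y_K(t)^{1/|K|},\qquad Z^*=\max_{t\le n}Z_t .
\]
Then $Z_0=0$ and $\|F(v\eps)\|\le(Z^*)^d$. Also $Z^*$ is positively homogeneous of degree one in $v$. We claim that for $\lambda>0$ and $0<\eta\le1$
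\begin{equation}\label{gl}
\PP\big(Z^*>3\lambda,\ A(v)\le\eta\lambda\big)\le(2\cdot3^d\eta)^s\,\PP(Z^*>\lambda).
\end{equation}

By homogeneity take $\lambda=1$. Replace $v$ by zero from the first index at which a partial sum of one of the sums $A_m(v)^r$ would exceed $\eta^r$. The result is again a pure multiplier. Nothing changes on $\{A(v)\le\eta\}$, and $Z^*$ does not increase, because $\Phi_{K,t}$ is monotone in $t$. So we may assume that $v/\eta$ is admissible.

On $\{Z^*>1\}$ let $\tau$ be the first $t$ with $Z_t>1$. Condition on $\tau=k$ and on $\eps_1,\dots,\eps_k$, and let $k\in J_m$. We have $Y_K(k-1)\le1$ for every $K$, including $K=\emptyset$.

If $m\notin K$, then $Y_K(k)\le1$ by monotonicity. If $m\in K$, write $K'=K\setminus\{m\}$ and let $e_k$ be the $k$th unit vector. Then
\[
Y_K(k)\le\Phi_{K,k}(x^{k-1})+\Phi_{K,k}\big(x^{k-1}_{K'}+v_k\eps_ke_k\big)\le1+\eta\,Y_{K'}(k-1).
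\]
For the second term we used \eqref{dpp} with the sets $K'$ and $\{m\}$, the times $k-1$ and $k$, and the constant multiplier $(v_k/\eta)e_k$. The sign is irrelevant because a seminorm is even. Thus
\[
Y_K(\tau)\le2\quad\text{for all }K .
\]

Let $\sigma\ge\tau$ be the first $t$ with $Z_t>3$, or $n$ if there is none. Put $y=x^\sigma-x^\tau$. Subadditivity in each block gives
\[
Y_K(\sigma)\le2+\sum_{\emptyset\ne L\subset K}\Phi_{K,\sigma}\big(x^\tau_{K\setminus L}+y_L\big).
\]
Under our conditioning, the part of $v/\eta$ after time $\tau$ belongs to $\mathcal A_\tau$. By \eqref{dpp}, each term of the sum has conditional $L_s$ norm at most $\eta^{|L|}Y_{K\setminus L}(\tau)\le2\eta$.

There are fewer than $3^d$ pairs $(K,L)$. If $Z^*>3$, then $Y_K(\sigma)>3$ for some $K$, so the sum over all pairs exceeds one. Markov's inequality now proves \eqref{gl}.

\medskip
{\bf 7. Integration.} Put $h=dp\ge2$ and choose $\eta$ so that $(2\cdot3^d\eta)^s=4^{-h}$. Integrating \eqref{gl} against $h\lambda^{h-1}d\lambda$, we obtain
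\[
3^{-h}\,\E(Z^*)^h\le\eta^{-h}\,\E A(v)^h+4^{-h}\,\E(Z^*)^h .
\]
All terms are finite, and $3^{-h}-4^{-h}\ge6^{-h}$. Hence
\[
\E\|F(v\eps)\|^p\le\big(12\cdot3^d\,4^{dp/s}\big)^{dp}\;\E A(v)^{dp}.
\]
By conditioning on $U$ this extends to all multipliers. Restoring the factor $2^dD$ and using \eqref{D}, we get \eqref{weighted}. \hfill$\Box$

\bigskip
{\bf Proof of Theorem 2.1.} By homogeneity we assume $\mu_m(dp)=1$ for all $m$. The first two steps are standard devices of decoupling theory \cite{dG,KW}.

\medskip
{\bf 1. Separation of the indices.} Colour the indices $k$ independently and uniformly with colours $\chi(k)\in\{1,\dots,d\}$. Let $F^\chi$ be the block form with blocks $J_m=\chi^{-1}(m)$ and coefficients $b$. Let $x^\chi_k=\xi(k,\chi(k))$. The entries of each $\vec i$ are distinct, so
\[
Q(b,\xi)=d^d\,\E_\chi F^\chi(x^\chi).
\]
For fixed $\chi$, the sequence $x=x^\chi$ consists of martingale differences with $|x_k|_{dp}\le1$. Also $|F^\chi(\eps)|_p\le|Q(b,\eps)|_p$, since $F^\chi(\eps)$ has the law of the conditional expectation of $Q(b,\eps)$ given the signs $\eps(k,\chi(k))$. It remains to estimate $F(x)$ for $F=F^\chi$.

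\medskip
{\bf 2. Symmetrization.} Let $g_k(x_{<k},\cdot)$ be the conditional quantile function of $x_k$ given $x_{<k}=(x_1,\dots,x_{k-1})$. Take independent uniform variables $U=(U_k^+,U_k^-)_k$ on $(0,1)$, independent of $\eps$. Realize the law of $x$, together with a second sequence $x'$, by
\[
x_k=g_k(x_{<k},U_k^{\eps_k}),\qquad x'_k=g_k(x_{<k},U_k^{-\eps_k}).
\]
Then $x-x'=v\eps$, where $v_k=g_k(x_{<k},U_k^+)-g_k(x_{<k},U_k^-)$ is a multiplier.

Given $x$, the $x_k'$ are independent and centered, so $\E(F(x-x')\mid x)=F(x)$. Each $x_k'$ has the law of $x_k$. Therefore
\begin{equation}\label{sym}
|F(x)|_p\le|F(v\eps)|_p,\qquad|v_k|_h\le2|x_k|_h\quad(h\ge1).
\end{equation}
Apply Proposition 2.2 with $s=p/\kappa\ge q$. Then $r=dp$, $c_s(\X)\le c_q(\X)$, and
\[
\E A(v)^{dp}\le\sum_kw_k\E|v_k|^{dp}\le2\cdot2^{dp}.
\]
This proves \eqref{main}.

\medskip
{\bf 3. Real coefficients.} The left inequality in \eqref{mainR} is the choice $\xi=\eps$. For $p\ge4$ the right one is \eqref{main} with $q=\kappa=2$.

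For $2\le p\le4$ we use the induction of \cite{O}. Burkholder's inequality \cite{B2} and Minkowski's inequality give, for real martingale differences,
\begin{equation}\label{burk}
\Big|\sum D_k\Big|_h\le(h-1)\Big(\sum|D_k|_h^2\Big)^{1/2},\qquad h\ge2 .
\end{equation}
Let $b$ be carried by increasing tuples. The case $d=1$ is \eqref{burk}. For $d\ge2$ write $Q=\sum_k\xi(k,d)Q^{(k)}$, with $Q^{(k)}$ predictable and of degree $d-1$. H\"older's inequality bounds the $L_p$ norm of the $k$th term by $|Q^{(k)}|_{dp/(d-1)}$. By induction, $|Q|_p\le(dp)^d\|b\|_2$.

A general array splits into $d!$ such parts, up to a permutation of the sequences. Since $\|b\|_2=|Q(b,\eps)|_2$, the proof is complete. \hfill$\Box$

\medskip
{\bf Remark 2.1.} By Doob's inequality, $Q_n(b,\xi)$ in \eqref{main} may be replaced by $\max_{k\le n}\|Q_k(b,\xi)\|$. By rescaling the coefficients, one may also replace each $\xi(i,m)$ by $|\xi(i,m)|_{dp}\,\eps(i,m)$ and drop the factor $V_d(p)$.

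\section{Independent case.}

If the $d$ sequences are independent of each other, $p$ moments suffice. Dependence inside each sequence is still allowed.

\medskip
{\bf Theorem 3.1.} {\it Let the martingale difference sequences $\xi(\cdot,1),\dots,\xi(\cdot,d)$ be mutually independent. If $\kappa>1$, $q\ge2$, $c_q(\X)<\infty$ and $p\ge\kappa dq$, then}
\begin{equation}
|Q(b,\xi)|_p\le C(d,\kappa)\,c_q(\X)\,W_d(p)\,|Q(b,\eps)|_p .
\end{equation}
{\it For $\X=\R$ this holds for all $p\ge2$, with a constant $C(d)$.}

\medskip
{\bf Proof.}

\medskip
{\bf 1. Reduction.} List the $d$ sequences one after another. Then $Q$ is a block form $F$ in $nd$ variables, and $F(\eps)$ has the law of $Q(b,\eps)$. Symmetrize each block separately, as in \eqref{sym}. On $J_m$ the resulting multiplier $v$ depends only on a variable $U_m$ and on the signs of $J_m$. The $U_m$ are independent, and $|v_k|_p\le2\mu_m(p)$ on $J_m$.

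Take the weights of Proposition 2.2 with $s=p/(\kappa d)$, so that $r=p$. The variables $A_m=A_m(v)$ are independent, and $|A_m|_p\le4\mu_m(p)$. By \eqref{weighted} with exponent $2p$,
\begin{equation}\label{atom}
|F(a\eps)|_{2p}\le M:=C(d,\kappa)\,c_q(\X)\,|F(\eps)|_p\quad\text{whenever }A(a)\le1 .
\end{equation}

\medskip
{\bf 2. Atoms.} We use an atomic decomposition of the usual kind \cite{We}. For $k\in J_m$, let $A_m(k)$ be defined like $A_m$, with the sum restricted to indices $\le k$. For $\vec j\in\mathbb Z^d$ put
\[
a_k^{\vec j}=2^{-j_m}v_k\one_{\{2^{j_m-1}<A_m(k)\le2^{j_m}\}}\quad(k\in J_m),\qquad G_{\vec j}=F(a^{\vec j}\eps).
\]
Then $A(a^{\vec j})\le1$. With $\Sigma=j_1+\dots+j_d$, we have $F(v\eps)=\sum_{\vec j}2^{\Sigma}G_{\vec j}$. Moreover $G_{\vec j}$ vanishes outside $B_{\vec j}=\bigcap_m\{A_m>2^{j_m-1}\}$.

On $B_{\vec j}$ let $\tau_m$ be the first $k\in J_m$ with $A_m(k)>2^{j_m-1}$. The event $\{\tau_m=k\}$ depends only on $U_m$ and on the signs of $J_m$ before $k$. For every $m$, condition on $U_m$, on $\tau_m$ and on those signs. The remaining signs are still independent and symmetric, and $a^{\vec j}$ vanishes at the indices whose signs were fixed. So \eqref{atom} applies conditionally, and
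\[
\E\|G_{\vec j}\|^{2p}\le M^{2p}\prod_m\PP(A_m>2^{j_m-1}).
\]

\medskip
{\bf 3. Summation.} Let $G=\sup_{\vec j}2^{\Sigma/2}\|G_{\vec j}\|$. Summing geometric series, we find
\[
\E G^{2p}\le M^{2p}\prod_m\sum_{j\in\mathbb Z}2^{pj}\,\PP(A_m>2^{j-1})\le M^{2p}\prod_m4^p\,\E A_m^p
\]
and
\[
\|F(v\eps)\|\le G\sum_{\vec j}2^{\Sigma/2}\one_{B_{\vec j}}\le5^d\,G\prod_mA_m^{1/2}.
\]
The Cauchy--Schwarz inequality and independence give $|F(v\eps)|_p\le10^dM\prod_m|A_m|_p$. This is the required bound.

For $\X=\R$ it covers $p\ge4d$. For $2\le p\le4d$, apply \eqref{burk} to one sequence at a time, conditionally on the others, and use Minkowski's inequality in $L_{p/2}$. This gives $|Q(b,\xi)|_p\le(p-1)^dW_d(p)\|b\|_2$. \hfill$\Box$

\section{Bounds for tails of polynomial martingales.}

Because the constant in \eqref{main} does not grow with $p$, we can pass from moments to tails. We use the vector-valued form of Bonami's inequality \cite[Section 3.2]{dG}:
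\begin{equation}\label{hyp}
|Q(b,\eps)|_{h}\le\Big(\frac{h-1}{p-1}\Big)^{d/2}|Q(b,\eps)|_p,\qquad1<p\le h<\infty .
\end{equation}

{\bf Theorem 4.1.} {\it Let $c_q(\X)<\infty$. Let $\zeta\ge0$ be independent of the signs, with $|\zeta|_{2p}\le a|\zeta|_p<\infty$ for some $a\ge1$ and all $p\ge2$. Suppose that
\begin{equation}\label{dom}
\PP(|\xi(i,m)|>x)\le\PP(\zeta>x)\quad\text{for all }i,m\text{ and }x>0 .
\end{equation}
Then for every $b$ and all $x>0$
\begin{equation}\label{tail}
\PP\big(\|Q(b,\xi)\|>Cx\big)\le C\,\PP\big(\zeta^d\|Q(b,\eps)\|>x\big),
\end{equation}
where $C$ depends only on $d$, $a$, $q$ and $c_q(\X)$.}

\medskip
The martingale differences $\xi(i,m)=\zeta\eps(i,m)$ satisfy \eqref{dom} and give $Q(b,\xi)=\zeta^dQ(b,\eps)$. So this single example is the worst one, up to constants, for every array $b$ and every level $x$.

\medskip
{\bf Proof.} Put $R=\zeta^d\|Q(b,\eps)\|$; we may assume that $R$ is not identically zero. We have $|R|_p=|\zeta|_{dp}^d|Q(b,\eps)|_p$. For $p\ge2q$, Theorem 2.1 gives $|Q(b,\xi)|_p\le C_1|R|_p$. By \eqref{hyp}, $|R|_{2p}\le L|R|_p$ with $L=(2a)^d$. The Markov and Paley--Zygmund inequalities yield
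\[
\PP\big(\|Q(b,\xi)\|>2L^2C_1|R|_p\big)\le(2L^2)^{-p}\le(1-2^{-p})^2L^{-2p}\le\PP\big(R>|R|_p/2\big).
\]
By continuity of $p\mapsto|R|_p$, this proves \eqref{tail} for $|R|_{2q}\le2x<|R|_\infty$. For smaller $x$ we have $\PP(R>x)\ge(2L^2)^{-2q}$, and \eqref{tail} is trivial. For $2x\ge|R|_\infty$ we have $\|Q(b,\xi)\|\le2C_1x$ almost surely. \hfill$\Box$

\medskip
For real coefficients there are explicit upper bounds. Extend $b$ by zero outside $I(d,n)$. For a partition $\mathcal P$ of $\{1,\dots,d\}$ put
\[
\|b\|_{\mathcal P}=\sup\Big\{\sum_{\vec i}b(\vec i)\prod_{S\in\mathcal P}z_S\big((i_m)_{m\in S}\big):\ \|z_S\|_2\le1\text{ for all }S\in\mathcal P\Big\}.
\]

{\bf Corollary 4.2.} {\it For $\X=\R$ and $p\ge2$,}
\begin{equation}\label{lat}
|Q(b,\xi)|_p\le C(d)\,V_d(p)\sum_{\mathcal P}p^{|\mathcal P|/2}\|b\|_{\mathcal P}.
\end{equation}
{\it If $\gamma>0$ and $\PP(|\xi(i,m)|>x)\le2\exp(-x^\gamma)$ for all $i,m$ and $x>0$, then}
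\begin{equation}\label{wei}
\PP(|Q(b,\xi)|>x)\le2\exp\Big(-c(d,\gamma)\min_{\mathcal P}\big(x/\|b\|_{\mathcal P}\big)^{2\gamma/(2d+\gamma|\mathcal P|)}\Big).
\end{equation}

{\bf Proof.} Let $g(i,m)$ be independent standard Gaussian variables. Jensen's inequality gives $|Q(b,\eps)|_p\le(\pi/2)^{d/2}|Q(b,g)|_p$. Lata{\l}a's theorem \cite{Lat} states that $|Q(b,g)|_p$ is comparable to the sum in \eqref{lat}, with constants depending only on $d$. So \eqref{lat} follows from \eqref{mainR}. Under the tail assumption $V_d(p)\le C(d,\gamma)p^{d/\gamma}$, and Markov's inequality gives \eqref{wei}. \hfill$\Box$

\medskip
Since $\|b\|_{\mathcal P}\le\|b\|_2$, the bound \eqref{wei} recovers the exponent $2\gamma/(d(\gamma+2))$ found for the worst array in \cite[Theorem 1]{O}.

\section{Concluding remarks.}

{\bf A. Lower estimates.}

\medskip
{\it The exponent $dp$ cannot be lowered.} For $\xi(i,m)=\zeta\eps(i,m)$, with $\zeta\ge0$ independent of the signs, we have $|Q(b,\xi)|_p=|\zeta|_{dp}^d|Q(b,\eps)|_p$. If $b\neq0$, no lower moment of $\zeta$ controls this.

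\medskip
{\it Cotype is necessary.} We adapt the example of \cite[Lemma 3.1(3)]{HV}. Given $x_1,\dots,x_N\in\X$, put $n=dN$ and
\[
b\big(d(l-1)+1,\dots,dl\big)=x_l,\qquad l=1,\dots,N,
\]
with all other coefficients zero. Let $B_1,\dots,B_N$ be a partition into events of probability $1/N$, independent of the signs. Define
\begin{equation}\label{ex}
\xi(i,m)=N^{1/r}\one_{B_l}\,\eps(i,m),\qquad d(l-1)<i\le dl .
\end{equation}
These are martingale differences with $L_r$ norm one.

For $r=dp$ we get $|Q(b,\xi)|_p^p=\sum\|x_l\|^p$, while $Q(b,\eps)$ has the law of $\sum\eps_lx_l$. Thus \eqref{goal} with $p\ge2$ forces $c_p(\X)\le C$. Taking all $x_l$ equal shows that \eqref{goal} fails for $p<2$. Together with Theorem 2.1, this proves the statement announced after \eqref{goal}.

\bigskip
{\bf B. Infinite series.}

\medskip
{\bf Corollary 5.1.} {\it Let $1\le r<\infty$. Consider an infinite array $b$ such that $Q_n(b,\eps)$ converges in $L_2$, and martingale differences with $\sup_{i,m}|\xi(i,m)|_r<\infty$. If $r>d\,q(\X)$, then $Q_n(b,\xi)$ converges almost surely and in $L_{r/d}$. If $r<d\,q(\X)$, there are such $b$ and $\xi$ for which it diverges almost surely.}

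\medskip
{\bf Proof.} Let $p=r/d>q(\X)$. Apply \eqref{main} and \eqref{hyp} to differences of partial sums. The martingale $Q_n(b,\xi)$ then converges in $L_p$, and hence almost surely.

Now let $r<d\,q(\X)$. For every $N$ there are unit vectors $y_1,\dots,y_N$ with $|\sum\eps_ly_l|_2\le2N^{1/q(\X)}$. If $q(\X)=2$, take them all equal. Otherwise $\X$ is infinite-dimensional, and by the Maurey--Pisier theorem \cite{MP} it contains almost isometric copies of $\ell_{q(\X)}^N$.

Use \eqref{ex} with $x_l=N^{-d/r}y_l$. Then $\|Q(b,\xi)\|=1$ everywhere, whereas $|Q(b,\eps)|_2\le2N^{1/q(\X)-d/r}$, which tends to zero. Place independent examples of this kind on consecutive intervals of indices, with $N$ growing so fast that the last bounds are summable. \hfill$\Box$

\bigskip
{\bf C. Quadratic forms of stationary processes.}

\medskip
Unconditional hypotheses combine well with martingale approximation. Let $X_i=g(e_i,e_{i-1},\dots)$ be real, centered and in $L_{2p}$, where $p\ge2$ and the $e_t$, $t\in\mathbb Z$, are i.i.d. Write $Y^{(t)}$ for $Y$ with $e_t$ replaced by an independent copy. Let $\delta(l)=|X_l-X_l^{(0)}|_{2p}$ be Wu's dependence coefficients \cite{Wu}, and suppose that $\Delta=\sum_{l\ge0}(l+1)\delta(l)<\infty$. Then every real $n\times n$ matrix $b$, with its diagonal allowed, satisfies the Hanson--Wright type bound
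\begin{equation}\label{hw}
\Big|\sum_{i,j}b(i,j)\,(X_iX_j-\E X_iX_j)\Big|_p\le C\Delta^2\big(\sqrt p\,\|b\|_2+p\,\|b\|_{\rm op}\big)
\end{equation}
with an absolute constant $C$.

To prove it, let $\mathcal F_t=\sigma(e_j:j\le t)$ and $\Pi_t=\E(\cdot\mid\mathcal F_t)-\E(\cdot\mid\mathcal F_{t-1})$. By Jensen's inequality, $|\Pi_tY|_h\le|Y-Y^{(t)}|_h$ for $h\ge1$. Put $D_{k,l}=\Pi_kX_{k+l}$. Then $X_i=\sum_{l\ge0}D_{i-l,l}$ and $|D_{k,l}|_{2p}\le\delta(l)$. Extend $b$ by zero, fix $l,l'$, and consider
\[
\sum_{k,k'}b(k+l,k'+l')\,D_{k,l}D_{k',l'} .
\]

The part with $k\ne k'$ is a centered polynomial martingale. Removing a diagonal at most doubles the operator norm. So \eqref{lat} bounds its $L_p$ norm by $C\delta(l)\delta(l')(\sqrt p\,\|b\|_2+p\,\|b\|_{\rm op})$.

For the part with $k=k'$, put $Y_k=D_{k,l}D_{k,l'}$ and write $Y_k-\E Y_k=\sum_{j\ge0}\Pi_{k-j}Y_k$. For $j\ge1$, replacing $e_{k-j}$ commutes with integrating out $e_k,e_{k+1},\dots$, so $|D_{k,l}-D_{k,l}^{(k-j)}|_{2p}\le2\delta(l+j)$. For $j=0$ the same bound is the triangle inequality. Hence
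\[
|\Pi_{k-j}Y_k|_p\le2\delta(l+j)\delta(l')+2\delta(l)\delta(l'+j).
\]
For fixed $j$ these are martingale differences in $k$, and their coefficients have $\ell_2$ norm at most $\|b\|_2$. Apply \eqref{lat} with $d=1$ and sum over $j,l,l'$ to obtain \eqref{hw}.

\bigskip
{\bf D. Open cases.}

\medskip
We do not decide \eqref{goal} at the critical value $p=q(\X)$ for general $\X$. A related question, for $d=1$ and multipliers independent of the signs, is raised in \cite{HV}. We also do not claim that the dependence of the constants on $d$, or the restriction $p>dq$ in the vector-valued part of Theorem 3.1, is optimal.

\end{document}
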